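# A short proof of strong consistency for distributed estimation in heterogeneous linear time-varying models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the strong consistency theorem of Lei and Chen for their distributed estimation algorithm with expanding truncations. The weights are doubly stochastic with nonzero entries bounded below, and the switching digraphs are jointly strongly connected over bounded intervals. The time averages of the local Gram matrices converge to limits whose sum is positive definite. The noise of each sensor is a martingale difference sequence with bounded conditional variances, and its regressors are predictable. Predictability is used in the original proof but missing from the printed hypotheses, and an example shows that it cannot simply be dropped. The present proof is pathwise and rests on one convexity inequality, by which the untruncated update is eventually nonexpansive. No result from stochastic approximation theory is used.

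## 1. Introduction

A network of sensors can identify a parameter that none of its members can identify alone. Suppose that at time $k\ge1$ agent $i\in\mathcal V=\{1,\dots,N\}$ observes $H_{i,k}\in\mathbb R^{d_i\times M}$ and

$$Y_{i,k}=H_{i,k}\theta^*+v_{i,k},\tag{1}$$

where $\theta^*\in\mathbb R^M$ is unknown and $v_{i,k}$ is noise. In the algorithm of Lei and Chen [1], each agent averages its neighbors' estimates, takes a gradient step of size $1/k$, and restarts from zero whenever an expanding bound is exceeded. Their main result [1, Theorem 3] asserts almost sure convergence to $\theta^*$ under the conditions recalled in Section 2.1.

The proof in [1], which is the only one we know, treats the algorithm as an instance of nonlinear stochastic approximation. It extracts bounded subsequences, estimates the iterates and the state-dependent noise near them, and excludes infinitely many level crossings of a Lyapunov function by adapting two lemmas of [2]. It then invokes the general convergence theorem of [2].

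For one agent without truncations, pathwise convergence under time-average conditions is classical; see Györfi [3], Walk and Zsidó [4], Kouritzin [5], and, for rates, [6]. For networks, Gan and Liu [7] allow weaker excitation, but for a different algorithm on a fixed undirected graph. Wang, Li and Zhang [8] allow random digraphs, but use a vanishing consensus gain and, for almost sure convergence, bounded regressors. These results do not contain the theorem of [1].

In this paper we prove that theorem directly, after a necessary correction to its noise hypothesis (Remark 1). The main observation is that the weight an agent gives to itself can absorb its gradient step. The linear part of the update is then a convex combination of two nonexpansive maps, even on a switching digraph. The resulting inequality gives a strict contraction between times $n$ and $2n$, and hence convergence without truncations. It also gives a bound that does not depend on the time of restart, so the truncations must stop.

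Three devices are borrowed. Deducing contraction over a window from dissipation and excitation is a classical method in adaptive identification [9, 10], used for networks in [7]. The averaged noise in Lemma 7 is the running consensus of [11]. Replacing lagging agents by zero in Lemma 8 comes from [2, Section IV-A]. Everything needed from these ideas is proved here. The only results quoted without proof are the martingale convergence theorem and Kronecker's lemma.

Section 2 states the assumptions, the algorithm and the theorem. Section 3 proves the contraction properties, and Section 4 applies them to the untruncated recursion. Section 5 completes the proof, and Section 6 concludes. Standard facts about the weights are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the vector of ones, $\otimes$ for the Kronecker product, and $I_{[\cdot]}$ for an indicator. The symbols $\mathrm{col}$ and $\mathrm{diag}$ denote block columns and block diagonal matrices indexed by $i\in\mathcal V$. Communication at time $k$ is described by a nonnegative matrix $W(k)=[\omega_{ij}(k)]$ with positive diagonal. The edge $(j,i)$ is present at time $k$ if $j\in\mathcal N_i(k)=\{j:\omega_{ij}(k)>0\}$.

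## 2. Distributed estimation algorithm

### 2.1. Assumptions

**C1** For each $i\in\mathcal V$, the limit

$$\lim_{n\to\infty}\frac1n\sum_{k=1}^nH_{i,k}^TH_{i,k}=R_{i,h}\tag{2}$$

exists a.s. For some filtration $\{\mathcal F_{i,k}\}$, the regressor $H_{i,k}$ is $\mathcal F_{i,k-1}$-measurable, and $\{v_{i,k},\mathcal F_{i,k}\}$ is a martingale difference sequence with $\sup_kE[\|v_{i,k}\|^2\mid\mathcal F_{i,k-1}]<\infty$ a.s.

**C2** The matrix $R_h=\sum_iR_{i,h}$ is positive definite.

**C3** (a) Every $W(k)$ is doubly stochastic.

(b) For some $\eta\in(0,1)$, all nonzero weights $\omega_{ij}(k)$ are at least $\eta$.

(c) The edges that are present infinitely often form a strongly connected digraph on $\mathcal V$.

(d) For some integer $B\ge1$, each of these edges is present at least once in any $B$ consecutive instants.

**Remark 1.** In [1] the filtration is printed as $\mathcal F_{i,k}=\sigma\{H_{i,t},v_{i,t}:t\le k\}$, and $H_{i,k}$ is only required to be adapted. Read literally, this is not enough. Take $N=M=1$, and let $H_{1,k}=v_{1,k}$ be a sequence of independent uniform signs. The printed hypotheses hold, but $Y_{1,k}=H_{1,k}(\theta^*+1)$. The noise-free model with parameter $\theta^*+1$ also satisfies them and produces the same data. No estimator is consistent for both.

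The martingale hypothesis enters [1] only through a weighted martingale estimate, which requires predictable weights. That estimate is used to obtain $\sum_{k\le n}H_{i,k}^Tv_{i,k}=o(n)$ for each $i$; see [1, (7)]. Condition C1 makes the predictability explicit, and Theorem 3 i) below applies whenever this $o(n)$ relation holds, for whatever reason. As in [1], no relation between the filtrations of different agents is assumed.

**Remark 2.** Set $\mathcal W_k=W(k)\otimes I_M$, $J=\frac1N\mathbf 1\mathbf 1^T\otimes I_M$ and $\Psi(k,s)=\mathcal W_{k-1}\cdots\mathcal W_s$, with $\Psi(s,s)=I$. Doubly stochastic matrices have norm at most one. Under C3, with $D=NB$,

$$\text{all entries of }W(s+D-1)\cdots W(s)\text{ are positive},\tag{3}$$

and there are $c>0$ and $\rho\in(0,1)$ such that

$$\|\Psi(k,s)-J\|\le c\rho^{k-s}\qquad\forall k\ge s.\tag{4}$$

These facts are well known [12]. A proof is included in the Appendix.

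### 2.2. Deterministic problem

Put

$$A_k=\mathrm{diag}\{H_{i,k}^TH_{i,k}\},\qquad R=\mathrm{diag}\{R_{i,h}\},\qquad b_k=\mathrm{col}\{H_{i,k}^Tv_{i,k}\}.$$

The matrix $A_k$ is positive semidefinite, so $\|A_k\|\le\operatorname{tr}A_k$. Taking differences of partial sums in (2) therefore gives

$$\|A_k\|=o(k),\qquad \frac1n\sum_{k=n}^{2n-1}A_k\to R,\qquad K:=\sup_n\frac1n\sum_{k=n}^{2n-1}\|A_k\|<\infty.\tag{5}$$

The only property of the noise that we need is

$$b_k=o(k),\qquad\sum_{k=1}^nJb_k=o(n).\tag{6}$$

Under C1 this holds almost surely. Indeed, summing over dyadic blocks in (5) gives $\sum_k\|H_{i,k}\|^2/k^2\le2K$. Hence the terms of $\sum_kH_{i,k}^Tv_{i,k}/k$ have zero conditional means and a.s. summable conditional variances. Such a series converges a.s., since stopping it before the sum of the conditional variances exceeds a given constant yields an $L^2$-bounded martingale. Kronecker's lemma now gives $\sum_{k\le n}b_k=o(n)$, which implies (6).

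The rest of the proof is deterministic.

### 2.3. Algorithm

Agent $i$ keeps an estimate $\theta_{i,k}\in\mathbb R^M$ and a truncation number $\sigma_{i,k}\in\{0,1,2,\dots\}$. We allow arbitrary values at $k=1$; in [1] the truncation numbers start from zero. For $k\ge1$,

$$\hat\sigma_{i,k}=\max_{j\in\mathcal N_i(k)}\sigma_{j,k},\tag{7}$$

$$\theta'_{i,k+1}=\Big(\sum_j\omega_{ij}(k)\theta_{j,k}I_{[\sigma_{j,k}=\hat\sigma_{i,k}]}+\frac1kH_{i,k}^T(Y_{i,k}-H_{i,k}\theta_{i,k})\Big)I_{[\sigma_{i,k}=\hat\sigma_{i,k}]},\tag{8}$$

$$\theta_{i,k+1}=\theta'_{i,k+1}I_{[\|\theta'_{i,k+1}\|\le\hat\sigma_{i,k}]},\tag{9}$$

$$\sigma_{i,k+1}=\hat\sigma_{i,k}+I_{[\|\theta'_{i,k+1}\|>\hat\sigma_{i,k}]}.\tag{10}$$

Write $\Theta_k=\mathrm{col}\{\theta_{i,k}\}$, $\Theta'_k=\mathrm{col}\{\theta'_{i,k}\}$, $\Theta^*=\mathbf 1\otimes\theta^*$ and $\sigma_k=\max_i\sigma_{i,k}$. Each $\sigma_{i,k}$ is nondecreasing in $k$, and $\sigma_k$ grows by at most one per step.

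We record two elementary properties, also noted in [2]. A truncation number increases exactly when the outer indicator in (8) or the indicator in (9) vanishes. Thus

$$\theta_{i,k+1}=\theta'_{i,k+1}I_{[\sigma_{i,k+1}=\sigma_{i,k}]}.\tag{11}$$

Also, $\sigma_{i,k+1}\ge\sigma_{j,k}$ whenever $\omega_{ij}(k)>0$. Under C3, property (3) therefore gives

$$\sigma_{i,k+D}\ge\sigma_k\qquad\forall i\in\mathcal V.\tag{12}$$

If $\{\sigma_k\}$ is bounded, then by (12) all truncation numbers eventually equal one constant. From then on, by (8) and (11), $\Theta_k$ solves the *untruncated recursion*

$$Z_{k+1}=T_kZ_k+\frac1kg_k,\qquad T_k=\mathcal W_k-\frac1kA_k,\tag{13}$$

where $g_k=\mathrm{col}\{H_{i,k}^TY_{i,k}\}=A_k\Theta^*+b_k$.

### 2.4. Convergence theorem

**Theorem 3.** *Consider (7)–(10) with arbitrary initial values, and assume C3.*

i) *On every sample path on which (2), C2 and (6) hold, $\{\sigma_k\}$ is bounded and $\theta_{i,k}\to\theta^*$ for all $i\in\mathcal V$.*

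ii) *In particular, if C1 and C2 hold, then $\theta_{i,k}\to\theta^*$ a.s. for all $i\in\mathcal V$.*

**Remark 4.** Part ii) is [1, Theorem 3], read as in Remark 1. Condition (6) cannot be weakened: given (2) and C3, it follows from the conclusion of i). Indeed, that conclusion gives $x_k=\Theta_k-\Theta^*\to0$ and $b_k=k(x_{k+1}-\mathcal W_kx_k)+A_kx_k$ for large $k$. Hence $b_k=o(k)$. Since $J\mathcal W_k=J$ and $\sum_{k\le n}\|A_k\|=O(n)$, also

$$\sum_{k\le n}Jb_k=nJx_{n+1}+\sum_{k\le n}J(A_k-I)x_k+O(1)=o(n).$$

Converses of this kind are known for one agent; see [6, Theorem 1]. This remark is not used in the proof.

## 3. Contraction properties of transition matrices

From now on we assume C3 and fix a sample path on which (2), C2 and (6) hold. Constants may depend on the path. By (5) and (6) there is $k_0\ge1$ such that

$$\|A_k\|\le\eta k,\qquad\|g_k\|\le k\qquad\forall k\ge k_0.\tag{14}$$

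We shall twice use the inequality $\|A_kx\|^2\le\|A_k\|\,x^TA_kx$, which holds because $A_k$ is positive semidefinite.

**Lemma 5.** *For all $k\ge k_0$ and $x\in\mathbb R^{NM}$,*

$$\|T_kx\|^2\le\|x\|^2-\frac1kx^TA_kx.\tag{15}$$

*In particular, $\|T_k\|\le1$.*

*Proof.* The diagonal entries of $\mathcal W_k$ are at least $\eta$, so $\mathcal W_k=(1-\eta)P+\eta I$ with $P$ doubly stochastic. Hence

$$T_kx=(1-\eta)Px+\eta\Big(x-\frac{A_kx}{\eta k}\Big).$$

By convexity of $\|\cdot\|^2$ and $\|P\|\le1$,

$$\|T_kx\|^2\le\|x\|^2-\frac2kx^TA_kx+\frac{\|A_kx\|^2}{\eta k^2}.$$

By (14), the last term is at most $\frac1kx^TA_kx$. □

A trajectory that loses almost no norm in (15) is nearly a pure averaging trajectory. It therefore approaches a consensus vector that the regressors barely detect, and C2 forces that vector to be small. The next lemma makes this precise.

**Lemma 6.** *There is $q<1$ such that $\|T_{2n-1}\cdots T_n\|\le q$ for all large $n$.*

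*Proof.* Suppose not. By Lemma 5, along some sequence $n\to\infty$ there are trajectories $\xi_{k+1}=T_k\xi_k$, one for each $n$, with $\|\xi_n\|=1$ and $\|\xi_{2n}\|\to1$. Below, limits are taken along this sequence, and $k$ ranges over $n\le k<2n$ in sums and maxima.

Put $\delta=\sum_k\|A_k\xi_k\|/k$. By the Cauchy–Schwarz inequality, (5) and (15),

$$\delta^2\le\sum_k\frac{\|A_k\|}k\cdot\sum_k\frac{\xi_k^TA_k\xi_k}k\le K\big(1-\|\xi_{2n}\|^2\big)\to0.$$

Let $y=J\xi_n$. Since $\xi_k=\Psi(k,n)\xi_n-\sum_{s=n}^{k-1}\Psi(k,s+1)A_s\xi_s/s$, estimate (4) gives

$$\|\xi_k-y\|\le c\rho^{k-n}+\delta,\qquad n\le k\le2n.\tag{16}$$

Writing $A_ky=A_k\xi_k+A_k(y-\xi_k)$, we obtain

$$\Big\|\frac1n\sum_kA_ky\Big\|\le2\delta+K\delta+\frac c{1-\rho}\max_k\frac{\|A_k\|}n\to0.$$

As $\|y\|\le1$, it follows from (5) that $Ry\to0$. But $y=\mathbf 1\otimes\bar y$ for some $\bar y\in\mathbb R^M$, and $y^TRy=\bar y^TR_h\bar y$. Thus $y\to0$ by C2. Now (16) gives $\xi_{2n}\to0$, a contradiction. □

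## 4. Global behavior of untruncated recursion

**Lemma 7.** *There is $L<\infty$ such that, for every $s\ge k_0$, every solution $\{Z_k\}_{k\ge s}$ of (13) satisfies*

$$Z_k\to\Theta^*\qquad\text{and}\qquad\|Z_k\|\le\|Z_s\|+L\quad\forall k\ge s.$$

*Proof.* Define the averaged noise by $w_1=0$ and $w_{k+1}=(1-\frac1k)\mathcal W_kw_k+\frac1kb_k$. Then $kw_{k+1}=\sum_{r=1}^k\Psi(k+1,r+1)b_r$. By (4) and (6),

$$\|w_{k+1}\|\le\frac1k\Big\|\sum_{r\le k}Jb_r\Big\|+\frac c{1-\rho}\max_{r\le k}\frac{\|b_r\|}k\to0.$$

Since $\mathcal W_k\Theta^*=\Theta^*$, the vector $u_k=Z_k-\Theta^*-w_k$ satisfies

$$u_{k+1}=T_ku_k+\frac1k(\mathcal W_k-A_k)w_k.$$

By (5), the norms of the last term over $n\le k<2n$ sum to at most $\varepsilon_n=(1+K)\sup_{k\ge n}\|w_k\|$, and $\varepsilon_n\to0$. For large $n$, Lemmas 5 and 6 give

$$\|u_{2n}\|\le q\|u_n\|+\varepsilon_n,\qquad\max_{n\le k\le2n}\|u_k\|\le\|u_n\|+\varepsilon_n.$$

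The first inequality shows that $u_{2^j}\to0$, and the second then shows that $u_k\to0$. Hence $Z_k\to\Theta^*$.

Finally, fix one solution $\{\bar Z_k\}_{k\ge k_0}$. It converges, so it is bounded. By Lemma 5, $\|Z_k-\bar Z_k\|\le\|Z_s-\bar Z_s\|$ for $k\ge s$. We may therefore take $L=2\sup_k\|\bar Z_k\|$. □

## 5. Proof of Theorem 3

### 5.1. Finiteness of number of truncations

**Lemma 8.** *If $m$ is an integer with $m>\max\{\sigma_{k_0},D+L\}$, then $\sigma_k\le m$ for all $k$.*

*Proof.* Suppose not, and let $\tau$ and $t$ be the first times at which $\sigma_k$ equals $m$ and $m+1$, respectively. Then $k_0<\tau<t$. Let

$$\Pi_k=\mathrm{diag}\{I_{[\sigma_{i,k}=m]}I_M\},\qquad Z_k=\Pi_{k-1}\Theta'_k\quad(\tau\le k\le t).$$

Then $Z_\tau=0$. By (10), an agent with $\sigma_{i,t}=m+1$ has $\hat\sigma_{i,t-1}=m$ and $\|\theta'_{i,t}\|>m$. Since $\theta'_{i,t}\ne0$, equation (8) forces $\sigma_{i,t-1}=m$. Hence $\|Z_t\|>m$.

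For $\tau\le k<t$ no truncation number exceeds $m$. Therefore (11) gives $\Pi_k\Theta_k=Z_k$, and every agent with $\sigma_{i,k}=m$ has $\hat\sigma_{i,k}=m$. Equation (8) for these agents reads

$$Z_{k+1}=\Pi_k\Big(T_kZ_k+\frac1kg_k\Big),\qquad\tau\le k<t.\tag{17}$$

By Lemma 5 and (14), $\|Z_{k+1}\|\le\|Z_k\|+1$. Thus $\|Z_s\|\le D$ at time $s=\min\{\tau+D,t\}$. For $s\le k<t$ we have $\Pi_k=I$ by (12), so (17) coincides with (13). Lemma 7 now gives $\|Z_t\|\le D+L<m$, a contradiction. □

### 5.2. Strong consistency

*Proof of Theorem 3.* By Lemma 8, $\{\sigma_k\}$ is bounded. As noted in Section 2.3, $\Theta_k$ then solves (13) for all large $k$, so $\Theta_k\to\Theta^*$ by Lemma 7. This proves i). Section 2.2 shows that C1 implies (6) almost surely, which proves ii). □

## 6. Concluding remarks

The proof keeps the matrix $A_k$ inside the transition matrix, where its positivity can be used. In [1] the difference $A_k-R$ is instead treated as state-dependent noise, which has to be controlled before the estimates are known to be bounded. Inequality (15) removes that difficulty. With it go the bounded subsequences, the local noise estimates, the crossing argument and the appeal to [2].

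Lemma 7 also shows that, under C1–C3, the algorithm remains strongly consistent if the truncations are omitted. The argument depends on the linear, positive semidefinite structure of the update, and does not replace the nonlinear theory of [2].

## 7. Appendix: Products of weight matrices

We prove the facts in Remark 2. Let $E=\frac1N\mathbf 1\mathbf 1^T$. If $P=[p_{ij}]$ is doubly stochastic, convexity gives $\|Px\|^2\le\sum_{i,j}p_{ij}x_j^2=\|x\|^2$. Hence also $\|P-E\|=\|P(I-E)\|\le1$.

Fix $j$ and $s$, and let $S_k$ be the support of column $j$ of $W(k-1)\cdots W(s)$, with $S_s=\{j\}$. These sets are nondecreasing because the diagonals are positive. If $S_k\ne\mathcal V$, one of the edges in C3(c) leaves $S_k$, so $S_{k+B}$ is strictly larger by C3(d). This proves (3).

By (3) and C3(b), a product $Q$ of $D$ consecutive weight matrices has all entries at least $\alpha=\eta^D$. Thus $Q=\alpha E+(1-\alpha)P$ with $P$ doubly stochastic, and $\|Q-E\|\le1-\alpha$. Since $PP'-E=(P-E)(P'-E)$ for doubly stochastic $P$ and $P'$, we get

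$$\|\Psi(k,s)-J\|\le(1-\alpha)^{\lfloor(k-s)/D\rfloor}.$$

This gives (4) with $c=(1-\alpha)^{-1}$ and $\rho=(1-\alpha)^{1/D}$. □
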